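# The Price of an Adaptive Norm: Tight Margin and Generalization Bounds for Adagrad

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent converges to the maximum-margin classifier and inherits its generalization guarantee. Adagrad instead maximizes the margin in a norm that depends on its own trajectory. We determine what remains of the guarantee, for both diagonal and full-matrix Adagrad on the logistic loss. Let $\gamma$ be the margin of the data, $\eta$ the step-size and $\delta$ the stabilizing constant. Under a mild step-size condition, the worst-case margin of the limiting classifier is $\Theta(\gamma\min\{1,\sqrt{\delta\eta}\})$. Its worst-case test error from $n$ samples is of order $\min\{1,\,1/(n\gamma^2\min\{1,\delta\eta\})\}$, up to one logarithmic factor. In particular, full-matrix Adagrad can overfit catastrophically, although it is rotation-equivariant and never leaves the span of the data. On a noiseless problem with a constant margin, it reaches zero test error and then, after polynomially many iterations, permanently misclassifies 90% of the population.

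## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. The best understood case is logistic regression on separable data. There, gradient descent (GD) converges in direction to the maximum $\ell_2$-margin classifier [11]. If the data lie in the unit ball and have margin $\gamma$, this classifier has expected test error at most $1/(\gamma^2n)$ in every dimension [13]. Moreover, GD does not overfit at any time during training [10].

For Adagrad [1, 7], only a qualitative counterpart is known. Its preconditioner converges, and its iterates maximize the margin in the limiting quadratic norm [5, 9]. By itself this gives no guarantee, because the norm depends on the sample and has no closed form. It has remained open how small the Euclidean margin of the limit can be, and how many samples are needed for it to generalize.

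We answer both questions without computing the limiting norm. For the upper bounds, we control its condition number. For the lower bounds, we first choose a classifier that generalizes poorly and find a condition under which a norm favors it. We then design data on which Adagrad builds such a norm.

### 1.1 Background and Contributions

We study full-batch Adagrad on the logistic loss, initialized at the origin.

**The norm learned by Adagrad**: Gunasekar et al. [5] observed that the accumulated squared gradients remain bounded on separable data, so that the early iterations affect the limit. Qian and Qian [9] proved directional convergence of diagonal Adagrad for small step-sizes, and left open how the direction depends on the step-size. Wang et al. [15] extended the characterization to homogeneous networks. Recent work studies the effects of the stabilizing constant and of the step-size schedule on Adam [3, 4], whose preconditioner forgets the early iterations.

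In Section 2, we prove directional convergence for both variants of Adagrad and every step-size. We then bound the limiting preconditioner independently of the dimension and of the sample size. This yields a margin of at least $\gamma\sqrt{\delta\eta/(2+\delta\eta)}$ and a corresponding bound on the test error. The result allows $\eta\gg\delta$, where the loss need not decrease monotonically.

**Worst-case distributions**: Wilson et al. [16] gave a least-squares problem on which coordinate-wise adaptive methods with no stabilizing constant generalize poorly. Their construction gives each example its own private features, and we borrow this device. Their argument does not apply to full-matrix Adagrad. The iterates of that method lie in the span of the data, so in least squares it finds the same interpolating solution as GD (Vaswani et al. [14]).

In Section 3, we show that this protection disappears in classification. For both variants, our margin bound is tight up to a constant and our error bound is tight up to a logarithm, jointly in $\gamma$, $\delta$, $\eta$ and $n$. To our knowledge, these are the first matching bounds for either variant, and the first proof that full-matrix Adagrad can overfit on large-margin data.

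## 2 The norm learned by Adagrad

We multiply each input by its label, so that a sample is a list $x_1,\dots,x_n\in\mathbb R^d$, and $w$ is correct on $x$ when $\langle x,w\rangle>0$. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_H^2=w^\top Hw$. We assume $\|x\|\le1$ for the full-matrix variant and $\|x\|_1\le 1$ for the diagonal variant. A sample or distribution *has margin $\gamma$* if some unit vector has inner product at least $\gamma$ with all of its points. The margin and test error of a classifier are
$$
\operatorname{mar}(w)=\min_i\frac{\langle x_i,w\rangle}{\|w\|},\qquad \operatorname{err}(w)=\Pr_x\big(\langle x,w\rangle\le0\big).
$$

Let $\ell(m)=\log(1+e^{-m})$ and $L(w)=\frac1n\sum_i\ell(\langle x_i,w\rangle)$. Given $\eta,\delta>0$ and $w_0=0$, Adagrad computes
$$
g_t=-\nabla L(w_t),\qquad H_t=(\delta^2I+G_t)^{1/2},\qquad u_t=H_t^{-1}g_t,\qquad w_{t+1}=w_t+\eta u_t .
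$$
The full-matrix variant uses $G_t=\sum_{r\le t}g_rg_r^\top$, and the diagonal variant uses the diagonal part of this matrix.

### 2.1 Convergence to a maximum-margin solution

When $\eta\gg\delta$, a step can increase the loss. The following lemma bounds the total effect of such steps, even though the matrices $H_t$ do not commute. A related inequality, with dimension-dependent logarithms, appears in [17].

**Lemma 1.** *Let $\Lambda_T=\lambda_{\max}(H_T)$. For both variants, every $T$ and every $i$,*
$$
\sum_{t\le T}\langle x_i,u_t\rangle^2\le\big(2+\log(\Lambda_T/\delta)\big)^2 .
$$

This is enough to identify the limit and to bound the norm that defines it.

**Lemma 2.** *For both variants, every separable sample and all $\eta,\delta>0$, the matrices $H_t$ increase to a finite limit $H_\infty$, the loss tends to zero, and*
$$
\frac{w_t}{\log(1/L(w_t))}\ \longrightarrow\ \hat w:=\operatorname*{arg\,min}_w\big\{\|w\|_{H_\infty}:\ \langle x_i,w\rangle\ge1\text{ for all }i\big\}.
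$$
*Furthermore, $\delta I\preceq H_\infty\preceq(\delta+2/\eta)I$ whenever*
$$
\eta\Big(2+\log\Big(1+\frac2{\delta\eta}\Big)\Big)\le3. \tag{1}
$$

Condition (1) depends only logarithmically on $\delta$. For example, it holds for all $\eta\le0.1$ and $\delta\ge10^{-10}$.

### 2.2 Margin and generalization

**Theorem 1.** *Assume (1), and let $\gamma_*=\gamma\sqrt{\delta\eta/(2+\delta\eta)}$. For both variants, every sample with margin $\gamma$ satisfies $\operatorname{mar}(\hat w)\ge\gamma_*$. If the sample is drawn i.i.d. from a distribution with margin $\gamma$, then with probability at least $1-\beta$,*
$$
\operatorname{err}(\hat w)\le C\left(\frac{\log(e+\gamma_*^2n)}{\gamma_*^2n}+\frac{\log(e/\beta)}n\right),
$$
*where $C$ is an absolute constant.*

When $\delta\eta\ge1$, Adagrad therefore keeps the margin of GD up to a factor $\sqrt3$. When $\delta\eta$ is small, the bound asks for about $1/(\delta\eta)$ times as many samples as GD needs. We show next that this cost is unavoidable.

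## 3 Worst-case distributions

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\eta\le1$, $\gamma\le c_0$ and $\delta\eta\le c_0^2$, and suppose that*
$$
\gamma^2n\ge C_0\min\big\{(\eta\gamma)^{-2},\ \log(1/(\delta\eta))\big\}. \tag{2}
$$
*Put $N=\min\{\gamma^2n,\ c_0/(\delta\eta)\}$. For each variant there is a distribution with margin $\gamma$, supported in the unit $\ell_1$ ball, such that with probability at least $0.99$,*
$$
\operatorname{mar}(\hat w)\le\frac{\gamma}{\sqrt N},\qquad \operatorname{err}(\hat w)\ge0.9\,\min\Big\{1,\ \frac{c_0}{\gamma^2\delta\eta\,n}\Big\}.
$$
*For the full-matrix variant with $n\le c_0/(\gamma^2\delta\eta)$, on the same event some iterate has zero test error, while $\operatorname{err}(w_t)\ge0.9$ for all $t\ge n^{20}/(\eta\gamma)^2$.*

Condition (2) only excludes small samples. For fixed $\eta$ and $\gamma$, it holds for all large $n$, however small $\delta$ is.

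In the remaining range $\delta\eta>c_0^2$, we have $\gamma_*\asymp\gamma$, and matching lower bounds are standard. No classifier has margin above $\gamma$ on the sample $\{\gamma e_1\}$. Also, $\lfloor\gamma^{-2}\rfloor$ coordinate vectors are shattered with margin $\gamma$, so every learner has worst-case error $\Omega(\min\{1,1/(\gamma^2n)\})$ with constant probability [2].

Thus, for $\eta\le1$ satisfying (1) and $\gamma\le c_0$, the worst-case margin is $\Theta(\gamma_*)$, and the sample size beyond which a small constant error is guaranteed is $\Theta(\gamma_*^{-2})$.

The two theorems also show that decreasing the step-size can change the limit for the worse. Fix $\delta=1$ and a small $\eta$, and take a sample from Theorem 2 with $n$ large. On this sample, step-size $\eta$ gives margin $O(\gamma\sqrt\eta)$, whereas step-size $1/2$ gives margin at least $\gamma/\sqrt5$.

### 3.1 Norms that select a bad classifier

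Let $\rho=4\gamma/3$ and $d=2+1000n^2$. Let $b=1/4$ for the diagonal variant and $b=\gamma/\sqrt N$ for the full-matrix variant. The distribution has three types of points.

| Type | Point | Probability |
|---|---|---|
| $B$ | $2\rho e_1+be_2+\frac14e_j$, with $j$ uniform in $\{3,\dots,d\}$ | $0.95N/(\gamma^2n)$ |
| $R$ | $x_R=\frac34\rho e_1-\frac b{16}e_2$ | $1/N$ |
| $A$ | $x_A=\rho e_1$ | the remainder |

The vector $e_1$ has margin $\gamma$. Let $p_A,p_B,p_R$ be the sample frequencies of the types, let $k=np_B$, and let $J$ be the set of private indices $j$ that occur in the sample. We work on the event $\mathcal E$ that these $k$ indices are distinct and
$$
p_A\ge\frac1{50},\qquad \frac1{2N}\le p_R\le\frac2N,\qquad \frac N{2\gamma^2}\le k\le\frac{2N}{\gamma^2}.
$$

The classifier $e_1/\rho$ gives the three types the values $1$, $2$ and $3/4$, in the order $A,B,R$. It violates only the constraint of the rare type $R$. One repair is to scale it up by $4/3$. Another is
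$$
w^\circ=\frac{e_1}\rho+z,\qquad z=-\frac4b\,e_2+16\sum_{j\in J}e_j .
$$
The correction $z$ is orthogonal to all training points of types $A$ and $B$, and $\langle z,x_R\rangle=1/4$. Hence $w^\circ$ satisfies every constraint. However, it misclassifies every unseen point of type $B$. The next lemma gives a condition on the norm under which its maximum-margin solution makes the same mistakes.

**Lemma 3.** *The event $\mathcal E$ has probability at least $0.99$. On $\mathcal E$, suppose that $H=H_\infty$ satisfies*
$$
\|x_A\|_{H^{-1}}\,\|w^\circ\|_H\le\frac{21}{20}. \tag{3}
$$
*Then $\operatorname{mar}(\hat w)\le\gamma/\sqrt N$ and $\operatorname{err}(\hat w)\ge0.9N/(\gamma^2n)$.*

### 3.2 Diagonal Adagrad

For the diagonal variant, each private coordinate receives a $1/k$ share of the gradient of type $B$. It therefore keeps a large learning rate, which makes $z$ cheap.

**Lemma 4.** *On $\mathcal E$, the limit $H_\infty$ of diagonal Adagrad satisfies (3).*

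### 3.3 Full-matrix Adagrad

The full-matrix variant does not distinguish coordinates, so a different mechanism is needed. Only the rare type contributes to the gradient along $z$, and it is well classified during the early iterations. By the time its constraint matters, the loss is so small that the preconditioner has almost stopped growing. Thus $z$ is cheap in the limiting norm despite its large Euclidean length.

The difficulty is that Adagrad amplifies small gradient components, by a factor that is unbounded as $\delta\to0$. To control this, the three types have different coefficients on $e_1$. Their losses then decay at different rates, which forces $G_t$ to be non-degenerate on the subspace that the iterates explore.

**Lemma 5.** *On $\mathcal E$, the limit $H_\infty$ of full-matrix Adagrad satisfies (3).*

## 4 Conclusion

The worst-case margin of Adagrad, and its worst-case test error up to a logarithm, are governed by the product of the step-size and the stabilizing constant. Using the full matrix improves neither.

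Several questions remain. We have not closed the logarithmic gap in the test error. The constants in Theorem 2 are far from practical, and its distributions are high-dimensional and depend on $n$, $\eta$ and $\delta$. Finally, mini-batch gradients accumulate a different matrix, and our analysis does not cover them.

## References

[1] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[2] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[3] C. Fan and C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

[4] E. Gronich and G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

[5] S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

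[6] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. 2025.

[7] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

[8] M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

[9] Q. Qian and X. Qian. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.

[10] O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 2021.

[11] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[12] M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.

[13] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[14] S. Vaswani, R. Babanezhad, J. Gallego, A. Mishkin, S. Lacoste-Julien and N. Le Roux. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821, 2020.

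[15] B. Wang, Q. Meng, W. Chen and T.-Y. Liu. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. *ICML*, 2021.

[16] A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

[17] S. Xie, T. Wang, B. Wu and Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. 2025.

---

# Supplementary material

**Organization of the Appendix**

- A. Proofs for the upper bounds
- B. Proofs for the lower bounds

Throughout, $\varphi(m)=-\ell'(m)=1/(1+e^m)$, $H_{-1}=\delta I$, and
$$
L_t=L(w_t),\qquad q_t=\frac1n\sum_i\varphi(\langle x_i,w_t\rangle),\qquad D_t=g_t^\top H_t^{-1}g_t=\|u_t\|_{H_t}^2 .
$$
The square root is operator monotone, so $H_{t-1}\preceq H_t$. We use three elementary inequalities, valid for both variants.

First, since $H_t^{-1}\preceq H_{t-1}^{-1}$,
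$$
D_t=\operatorname{tr}\big(H_t^{-1}(H_t^2-H_{t-1}^2)\big)=\operatorname{tr}H_t-\operatorname{tr}(H_{t-1}H_t^{-1}H_{t-1})\ge\operatorname{tr}(H_t-H_{t-1}). \tag{4}
$$
Second, since $\ell''\le1/4$,
$$
L_{t+1}\le L_t-\eta D_t+\frac{\eta^2}{8n}\sum_i\langle x_i,u_t\rangle^2. \tag{5}
$$
Third, if $\langle x_i,w\rangle\ge1$ for all $i$, then
$$
q_t\le\langle g_t,w\rangle\le\sqrt{D_t}\,\|w\|_{H_t}. \tag{6}
$$

## A Proofs for the upper bounds

### A.1 Proof of Lemma 1

Consider the full-matrix variant and any $x$ with $\|x\|\le1$. For $r\ge0$, put $P_t=(H_t^2+r^2I)^{-1}$. The Sherman–Morrison formula gives
$$
P_{t-1}-P_t=(1+g_t^\top P_{t-1}g_t)\,P_tg_tg_t^\top P_t\succeq P_tg_tg_t^\top P_t .
$$
Summing over $t$,
$$
\sum_{t\le T}\langle x,P_tg_t\rangle^2\le\frac1{\delta^2+r^2}-\frac1{\Lambda_T^2+r^2}\le\min\Big\{\frac1\delta,\frac1r,\frac{\Lambda_T}{r^2}\Big\}^2 .
$$
Since $H_t^{-1}=\frac2\pi\int_0^\infty P_t\,dr$, Minkowski's integral inequality yields
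$$
\Big(\sum_{t\le T}\langle x,u_t\rangle^2\Big)^{1/2}\le\int_0^\infty\min\Big\{\frac1\delta,\frac1r,\frac{\Lambda_T}{r^2}\Big\}dr=2+\log\frac{\Lambda_T}\delta .
$$
This argument holds for any sequence of vectors $g_t$. For the diagonal variant, apply it in dimension one to each coordinate. Then use the triangle inequality and $\|x\|_1\le1$. ∎

### A.2 Proof of Lemma 2

*The preconditioner.* Sum (4) and (5) over $t\le T$ and apply Lemma 1:
$$
\eta(\Lambda_T-\delta)\le\eta\sum_{t\le T}D_t\le\log2+\frac{\eta^2}8\Big(2+\log\frac{\Lambda_T}\delta\Big)^2. \tag{7}
$$
Thus $f(\Lambda_T/\delta)\le0$, where
$$
f(y)=\delta\eta(y-1)-\log2-\frac{\eta^2}8(2+\log y)^2 .
$$
Since $f(y)\to\infty$ as $y\to\infty$, the sequence $\Lambda_T$ is bounded, and $H_t$ increases to a finite limit.

The function $f$ is convex on $[1,\infty)$ and $f(1)<0$. Under (1), the point $y_0=1+2/(\delta\eta)$ satisfies $f(y_0)\ge2-\log2-9/8>0$. So $f>0$ on $[y_0,\infty)$, which gives $\Lambda_T\le\delta+2/\eta$.

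*The loss.* By (7), $\sum_tD_t<\infty$. Put $\nu=\|\hat w\|_{H_\infty}$. By (6), $q_t\le\nu\sqrt{D_t}\to0$. Hence every $\langle x_i,w_t\rangle$ tends to infinity, so $L_t\to0$ and $q_t/L_t\to1$.

*The direction.* We compare the path length with the decrease of $\log L$, as in [5, 8, 12]. We have $\ell''\le\varphi$, $\varphi(m+m')\le e^{|m'|}\varphi(m)$, and $\|u_t\|^2\le D_t/\delta\to0$. Taylor's theorem therefore gives
$$
L_t-L_{t+1}\ge\eta D_t-\frac{\eta^2}2e^{\eta\|u_t\|}q_t\frac{D_t}\delta=(1-o(1))\,\eta D_t .
$$
Using $H_t\to H_\infty$ and $q_t\le\nu\sqrt{D_t}$,
$$
\|w_{t+1}-w_t\|_{H_\infty}=(1+o(1))\,\eta\sqrt{D_t}\le(1+o(1))\,\nu\,\frac{\eta D_t}{q_t}\le(1+o(1))\,\nu\log\frac{L_t}{L_{t+1}} .
$$
Summing gives $\|w_t\|_{H_\infty}\le(1+o(1))\,\nu\log(1/L_t)$.

Also, $\ell(m)\ge e^{-m}/2$ for $m\ge0$, so eventually $\langle x_i,w_t\rangle\ge\log(1/L_t)-\log(2n)$ for all $i$. The sequence $w_t/\log(1/L_t)$ is therefore bounded, and each of its limit points is feasible with $H_\infty$-norm at most $\nu$. The minimizer is unique, so each limit point equals $\hat w$. ∎

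### A.3 Proof of Theorem 1

There is a feasible vector $w^*$ with $\|w^*\|=1/\gamma$. By Lemma 2,
$$
\delta\|\hat w\|^2\le\|\hat w\|_{H_\infty}^2\le\|w^*\|_{H_\infty}^2\le\frac{\delta+2/\eta}{\gamma^2}.
$$
Thus $\operatorname{mar}(\hat w)=1/\|\hat w\|\ge\gamma_*$.

We now use the realizable case of the margin bound of Larsen and Schalburg [6]. For any distribution on the unit ball, the following holds with probability at least $1-\beta$. Simultaneously for all $\theta\in[n^{-1/2},1]$, every $w$ with $\operatorname{mar}(w)>\theta$ satisfies
$$
\operatorname{err}(w)\le C\left(\frac{\log(e\theta^2n)}{\theta^2n}+\frac{\log(e/\beta)}n\right).
$$
If $\gamma_*^2n\ge4$, take $\theta=\gamma_*/2$. Otherwise the claim is trivial for $C\ge4$. ∎

## B Proofs for the lower bounds

In this appendix, $c$ and $C$ denote positive absolute constants that may change from line to line. They do not depend on $c_0$ or $C_0$. We first take $C_0$ large and then take $c_0$ small. The assumptions of Theorem 2 then imply
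$$
\delta\eta N\le c_0,\qquad N\ge C_0\min\big\{(\eta\gamma)^{-2},\ \log(1/(\delta\eta))\big\}\ge C_0. \tag{8}
$$
The lower bound on $N$ is (2) when $N=\gamma^2n$. Otherwise $N=c_0/(\delta\eta)\ge(\delta\eta)^{-1/2}\ge C_0\log(1/(\delta\eta))$, because $\delta\eta\le c_0^2$ is small.

**Reduction to three points.** On $\mathcal E$, define
$$
V=\operatorname{span}\Big\{e_1,\ e_2,\ \sum_{j\in J}e_j\Big\},\qquad x_B=2\rho e_1+be_2+\frac1{4k}\sum_{j\in J}e_j .
$$
If $w\in V$, every training point of type $B$ has inner product $\langle x_B,w\rangle$ with $w$. Hence $\nabla L(w)\in V$.

It follows by induction that $w_t\in V$ for all $t$. For the diagonal variant, the entries of $H_t$ indexed by $J$ are equal, so $H_t$ preserves $V$. For the full-matrix variant, the range of $G_t$ lies in $V$, so $H_t$ again preserves $V$; this is the span property of [14]. By Lemma 2, $\hat w\in V$ as well.

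Writing $M_\kappa(t)=\langle x_\kappa,w_t\rangle$ for $\kappa\in\{A,B,R\}$, we obtain
$$
L_t=\sum_\kappa p_\kappa\,\ell(M_\kappa(t)),\qquad g_t=\sum_\kappa p_\kappa\,\varphi(M_\kappa(t))\,x_\kappa .
$$
Finally, let $x$ be a point of type $B$ whose private index is not in $J$. For every $w\in V$,
$$
\langle x,w\rangle=14\langle x_A,w\rangle-16\langle x_R,w\rangle. \tag{9}
$$
These unseen points have total probability at least $0.999\cdot0.95N/(\gamma^2n)\ge0.9N/(\gamma^2n)$.

### B.1 Proof of Lemma 3

The numbers of points of types $B$ and $R$ are binomial with means $0.95N/\gamma^2$ and $n/N$. The number of points of type $A$ is binomial with mean at least $0.04n$. Since $n\ge N/\gamma^2$, all three means are at least $\gamma^{-2}\ge c_0^{-2}$.

By Chebyshev's inequality, the three frequency conditions fail with total probability $O(c_0^2)$. Two private indices coincide with probability at most $1/2000$. Hence $\Pr(\mathcal E)\ge0.99$.

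Since $w^\circ$ is feasible, (3) gives
$$
\langle x_A,\hat w\rangle\le\|x_A\|_{H_\infty^{-1}}\|\hat w\|_{H_\infty}\le\|x_A\|_{H_\infty^{-1}}\|w^\circ\|_{H_\infty}\le\frac{21}{20}.
$$
Also $\langle x_R,\hat w\rangle\ge1$. By (9), every unseen point of type $B$ has $\langle x,\hat w\rangle\le-1$. This proves the error bound.

The training points of type $B$ have inner product at least $1$ with $\hat w$, which forces $\hat w_j\ge8$ for all $j\in J$. Therefore $\|\hat w\|^2\ge64k\ge N/\gamma^2$. Since $\operatorname{mar}(\hat w)=1/\|\hat w\|$, the margin bound follows. ∎

### B.2 Proof of Lemma 4

Let $h=(H_\infty)_{11}$, and let $T\ge1$ be the first time at which $M_A(T)\ge1$. For $t<T$, we have $c\rho\le g_{t,1}\le2\rho$, so $u_{t,1}\le C/\sqrt{t+1}$. Hence $1\le M_A(T)\le C\eta\rho\sqrt T$, and
$$
h\ge c\rho\sqrt T\ge c/\eta .
$$

At all times, $g_{t,1}\ge\gamma q_t$, $|g_{t,2}|\le q_t/4$, and $|g_{t,j}|\le q_t/(4k)$ for $j\in J$. It follows that
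$$
(H_\infty)_{22}\le\delta+\frac h{4\gamma},\qquad (H_\infty)_{jj}\le\delta+\frac h{4k\gamma}\quad(j\in J).
$$
With $b=1/4$, every nonzero entry of $z$ has magnitude $16$. Consequently,
$$
\|x_A\|_{H_\infty^{-1}}^2\|w^\circ\|_{H_\infty}^2=1+\frac{\rho^2}h\|z\|_{H_\infty}^2\le1+\frac{256\rho^2}h\Big(\delta(k+1)+\frac h{2\gamma}\Big)\le1+C(\delta\eta N+\gamma).
$$
By (8), the right side is at most $1+2Cc_0$. This proves (3) for small $c_0$. ∎

### B.3 Proof of Lemma 5

Put $\lambda=\eta\rho$, which is small because $\lambda\le4c_0/3$. With $b=\gamma/\sqrt N$ and $k\ge N/(2\gamma^2)$, the three points have the form
$$
x_\kappa=m_\kappa\rho e_1+y_\kappa,\qquad y_\kappa\perp e_1,\qquad\|y_\kappa\|\le\frac\rho{\sqrt N},\qquad(m_A,m_B,m_R)=\Big(1,2,\frac34\Big).
$$
Note that $\|u_t\|\le1$, because $H_t^2\succeq g_tg_t^\top$.

**Step 1: a one-dimensional clock.** Let $a_t=\langle g_t,e_1\rangle$ and $\alpha_t^2=\sum_{r\le t}a_r^2$. Write $H_te_1=h_te_1+v_t$ with $v_t\perp e_1$.

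We have $a_t\ge\frac34\rho q_t$, so $\|g_t-a_te_1\|\le\frac43N^{-1/2}a_t$. Since $(H_t-\delta I)^2\preceq G_t$, every unit vector $v\perp e_1$ satisfies
$$
\langle v,v_t\rangle=\langle(H_t-\delta I)v,e_1\rangle\le\sqrt{v^\top G_tv}\le\tfrac43N^{-1/2}\alpha_t .
$$
Also $h_t^2+\|v_t\|^2=\delta^2+\alpha_t^2$. Together these give, for all $t$,
$$
\alpha_t/2\le h_t\le\delta+\alpha_t,\qquad\|v_t\|\le3N^{-1/2}h_t. \tag{10}
$$

Define a clock and an error term by
$$
s_0=0,\qquad s_{t+1}-s_t=\frac{\lambda a_t}{h_t}\in(0,2\lambda],\qquad E_t=7\lambda N^{-1/2}\sum_{r<t}\|u_r\| .
$$
The identity $a_t=\langle H_te_1,u_t\rangle=h_tu_{t,1}+\langle v_t,u_t\rangle$ and (10) show that $|u_{t,1}-a_t/h_t|\le3N^{-1/2}\|u_t\|$. Moreover,
$$
M_\kappa(t+1)-M_\kappa(t)=m_\kappa\lambda u_{t,1}+\eta\langle y_\kappa,u_t\rangle .
$$
Summing over time gives
$$
|M_\kappa(t)-m_\kappa s_t|\le E_t\qquad\text{for all $t$ and $\kappa$}. \tag{11}
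$$

**Step 2: the speed of the clock.** Let $S=\frac32\log N$. Let $t_1$ be the first time at which $E_t>1$ or $s_t>S$. It is finite by (11), since $M_A(t)\to\infty$. For $t<t_1$, (11) implies
$$
\tfrac1{11}e^{-m_\kappa s_t}\le\varphi(M_\kappa(t))\le3e^{-m_\kappa s_t}. \tag{12}
$$
Since $p_A\ge1/50$ and $p_Re^{S/4}\le1$, it follows that
$$
c\rho e^{-s_t}\le a_t\le C\rho e^{-s_t}\qquad(t<t_1).
$$
In particular, $a_r\ge ca_t$ for $r\le t<t_1$, so $\alpha_t\ge c\,a_t\sqrt{t+1}$. In the other direction,
$$
\frac{\alpha_t^2}{\delta+\alpha_t}\le\sum_{r\le t}\frac{a_r^2}{h_r}=\frac1\lambda\sum_{r\le t}a_r(s_{r+1}-s_r)\le\frac{C\rho}\lambda\int_0^\infty e^{-s}ds=\frac C\eta .
$$
As $\delta\le1/\eta$, we conclude that for $t<t_1$,
$$
\alpha_t\le\frac C\eta,\qquad h_t\le\frac C\eta,\qquad c\lambda^2e^{-s_t}\le s_{t+1}-s_t\le\frac{C\lambda}{\sqrt{t+1}}. \tag{13}
$$
The lower bound on the increments turns sums over time into integrals. For $T\le t_1$ and $0\le\theta\le2$,
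$$
\sum_{t<T}e^{-\theta s_t}\le\frac C{\lambda^2}\int_0^{s_T}e^{(1-\theta)s}\,ds. \tag{14}
$$

**Step 3: the initial phase.** Let $K=100$. Let $t_0$ be the smaller of $t_1$ and the first time at which $s_t>2K+1$. Then $s_{t_0}\le2K+2$, and (14) with $\theta=0$ gives $t_0\le C\lambda^{-2}$.

Since $\|u_t\|\le1$, we get $E_{t_0}\le CN^{-1/2}/\lambda$. For a second bound, the matrix determinant lemma gives
$$
\|u_t\|^2=1-\frac{\det H_{t-1}^2}{\det H_t^2}\le\log\frac{\det H_t^2}{\det H_{t-1}^2}.
$$
The matrix $G_{t_0-1}$ has rank at most three, and its trace is at most $2\alpha_{t_0-1}^2\le C/\eta^2$. Therefore $\sum_{t<t_0}\|u_t\|^2\le C\log(1/(\delta\eta))$. Using Cauchy–Schwarz and then (8),
$$
E_{t_0}\le CN^{-1/2}\min\Big\{\frac1\lambda,\ \sqrt{\log(1/(\delta\eta))}\Big\}\le\frac12 .
$$
Also $s_{t_0}\le2K+2\le S$. Hence $t_0<t_1$, and so $s_{t_0}>2K+1$.

**Step 4: the preconditioner is non-degenerate.** For $j=0,1,2$, let
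$$
W_j=\{t:\ jK\le s_t\le jK+1\}.
$$
These sets of times precede $t_0$. The increments of the clock are at most $1/2$, so those made at times in $W_j$ add up to at least $1/2$. By (13), they add up to at most $C\lambda\sqrt{|W_j|}$. Hence $|W_j|\ge c\lambda^{-2}$.

Choose any $\tau_j\in W_j$, and form the $3\times3$ matrix $\Phi_{j\kappa}=\varphi(M_\kappa(\tau_j))$. By (12),
$$
10^{-2}e^{-jKm_\kappa}\le\Phi_{j\kappa}\le3e^{-jKm_\kappa}.
$$
In the expansion of $\det\Phi$, the term that assigns $(B,A,R)$ to the rows $(0,1,2)$ has magnitude at least $10^{-6}e^{-5K/2}$. Each of the other five terms has magnitude at most $27e^{-11K/4}$. With $K=100$, this gives $|\det\Phi|\ge\frac12\cdot10^{-6}e^{-5K/2}$.

The entries of $\Phi$ are at most $1$, so its least singular value is bounded below by an absolute constant. For every vector $v$, we thus have
$$
\sum_{j=0}^2\langle v,g_{\tau_j}\rangle^2=\big\|\Phi\,(p_\kappa\langle v,x_\kappa\rangle)_\kappa\big\|^2\ge c\sum_\kappa p_\kappa^2\langle v,x_\kappa\rangle^2 .
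$$
Sum this inequality over $\min_j|W_j|$ disjoint triples. For every $t\ge t_0$ and every $\kappa$, we obtain $G_t\succeq c\lambda^{-2}p_\kappa^2x_\kappa x_\kappa^\top$. Therefore
$$
\|H_t^{-1}x_\kappa\|\le\frac{C\lambda}{p_\kappa},\qquad h_t\ge\frac{\alpha_t}2\ge\frac c\eta\qquad(t\ge t_0). \tag{15}
$$
These bounds do not involve $\delta$.

**Step 5: the clock reaches $S$.** For $t_0\le t<t_1$, (12) and (15) give
$$
\|u_t\|\le\sum_\kappa p_\kappa\varphi(M_\kappa(t))\,\|H_t^{-1}x_\kappa\|\le C\lambda e^{-3s_t/4}.
$$
We have $s_{t_1}\le S+1$, so (14) with $\theta=3/4$ yields
$$
E_{t_1}-E_{t_0}\le CN^{-1/2}e^{S/4}=CN^{-1/8}\le\frac12 .
$$
Thus $E_{t_1}\le1$, and the definition of $t_1$ forces $s_{t_1}>S$. Using (11) and $\ell(m)\le e^{-m}$, we obtain
$$
S<s_{t_1}\le S+1,\qquad|M_\kappa(t_1)-m_\kappa s_{t_1}|\le1,\qquad L_{t_1}\le Ce^{-S}=CN^{-3/2}. \tag{16}
$$
Only the type $R$ contributes to $\langle z,g_t\rangle$. By (12) and (14) with $\theta=3/2$,
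$$
z^\top G_{t_1-1}z=\frac{p_R^2}{16}\sum_{t<t_1}\varphi(M_R(t))^2\le\frac C{N^2\lambda^2}. \tag{17}
$$

**Step 6: the preconditioner stops growing.** For $t\ge t_0$, Cauchy–Schwarz and (15) give
$$
p_\kappa\langle x_\kappa,u_t\rangle^2\le p_\kappa\,(x_\kappa^\top H_t^{-1}x_\kappa)\,D_t\le C\rho\lambda D_t .
$$
Substituting this into (5),
$$
L_{t+1}\le L_t-(1-C\lambda^2)\,\eta D_t\le L_t-0.99\,\eta D_t\qquad(t\ge t_0). \tag{18}
$$
Together with (4) and (16), this implies
$$
\operatorname{tr}(H_\infty-H_{t_1-1})\le\sum_{t\ge t_1}D_t\le\frac{CN^{-3/2}}\eta. \tag{19}
$$
In particular, the bound $h_t\le C/\eta$ holds for all $t$.

**Step 7: verifying (3).** We have $\|z\|^2=16/b^2+256k\le CN/\rho^2$. Also,
$$
z^\top H_{t_1-1}z\le\|z\|\,\|H_{t_1-1}z\|\le\delta\|z\|^2+\|z\|\sqrt{z^\top G_{t_1-1}z}.
$$
Combining this with (17) and (19),
$$
\|z\|_{H_\infty}^2\le\frac C{\eta\rho^2}\big(\delta\eta N+N^{-1/2}\big). \tag{20}
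$$

Fix $t\ge t_0$ and put $\xi=H_t^{-1}e_1$. By (15) with $\kappa=A$, we have $\|\xi\|\le C\eta$. Since $1=\langle H_te_1,\xi\rangle=h_t\xi_1+\langle v_t,\xi\rangle$, (10) and $h_t\le C/\eta$ give
$$
\|x_A\|_{H_t^{-1}}^2=\rho^2\xi_1\le\frac{\rho^2}{h_t}\big(1+CN^{-1/2}\big).
$$
Finally, $\|w^\circ\|_{H_t}\le\sqrt{h_t}/\rho+\|z\|_{H_\infty}$. Using (20), the bound $h_t\ge c/\eta$, and then (8),
$$
\|x_A\|_{H_t^{-1}}\|w^\circ\|_{H_t}\le1+C\sqrt{\delta\eta N+N^{-1/2}}\le\frac{21}{20}\qquad(t\ge t_0). \tag{21}
$$
Letting $t\to\infty$ proves the lemma. ∎

### B.4 Proof of Theorem 2

The claims about $\hat w$ follow from Lemmas 3, 4 and 5. It remains to prove the finite-time claims for the full-matrix variant. In that case $N=\gamma^2n$, so $p_B\ge1/2$. We keep the notation of Appendix B.3.

*Zero test error at time $t_1$.* By (16), all training points are classified correctly at time $t_1$. These include $x_A$ and $x_R$. By (9) and (16), each unseen point of type $B$ has inner product with $w_{t_1}$ at least
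$$
14(s_{t_1}-1)-16\big(\tfrac34s_{t_1}+1\big)=2s_{t_1}-30>0 .
$$
Hence $\operatorname{err}(w_{t_1})=0$.

*A small loss forces a large test error.* For $t\ge t_1$, (16) and (18) give $L_t\le CN^{-3/2}$. All three frequencies are at least $1/(2N)$, so each $\ell(M_\kappa(t))$ is at most $CN^{-1/2}$. Since $\varphi=1-e^{-\ell}$, it follows that $q_t\ge0.99L_t$. By (6), (21) and (18),
$$
M_A(t+1)-M_A(t)\le\eta\,\|x_A\|_{H_t^{-1}}\sqrt{D_t}\le\frac{21}{20}\cdot\frac{\eta D_t}{q_t}\le1.08\log\frac{L_t}{L_{t+1}} .
$$
Sum from $t_1$, using $M_A(t_1)\le S+2$ and $L_{t_1}\le Ce^{-S}$:
$$
M_A(t)\le1.08\log(1/L_t)+C .
$$
On the other hand, $p_Re^{-M_R(t)}/2\le L_t$, so $M_R(t)\ge\log(1/L_t)-\log(4N)$. By (9), every unseen point $x$ of type $B$ satisfies
$$
\langle x,w_t\rangle\le-0.88\log(1/L_t)+16\log N+C .
$$
The right side is negative once $L_t\le N^{-19}$. From then on, $\operatorname{err}(w_t)\ge0.9$.

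*The time needed.* By (20) and $h_t\le C/\eta$, we have $\|w^\circ\|_{H_t}^2\le C/(\eta\rho^2)$. Then (6) and (18) give $L_t-L_{t+1}\ge c\lambda^2L_t^2$ for $t\ge t_1$, and hence
$$
1/L_t\ge c\lambda^2(t-t_1).
$$
By (14) with $\theta=0$, we have $t_1\le C\lambda^{-2}N^{3/2}$. Therefore $L_t\le N^{-19}$ for all $t\ge N^{20}/\lambda^2$. Since $N\le n$ and $\lambda\ge\eta\gamma$, this covers every $t\ge n^{20}/(\eta\gamma)^2$. ∎
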